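# Dynamical independence in linear systems: a logarithmic guarantee and a logarithmic barrier for discovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** A macroscopic variable is *dynamically independent* when the microscopic history adds nothing to its self-prediction. For linear systems, nearly independent variables have been sought by local search, with no guarantee of success. We consider stationary linear systems whose spectral density is within a fixed factor of the innovations covariance. Suppose that some linear coarse-graining, retaining a fixed fraction of the dimensions, has dynamical dependence at most $\varepsilon$ per dimension. We give a procedure, polynomial in the model size and $1/\varepsilon$, which finds a coarse-graining (possibly at another scale) with dependence $O\big(1/\sqrt{\log(1/\varepsilon)}\big)$ per dimension, however large the system. We then show that a logarithmic loss is unavoidable unless P = NP: for small $\varepsilon$ it is NP-hard to improve on $c/\log(1/\varepsilon)$, even for well-conditioned VAR(2) models and with free choice of scale. The exponents $1/2$ and $1$ do not match. For time-reversible systems the barrier disappears, and $O(\sqrt\varepsilon)$ is attainable.

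## 1 Introduction

A flock shows its collective motion to anyone who looks up. A recording from several hundred electrodes offers no such view. Some mixtures of the channels may evolve almost as a closed system, but they have to be found by computation.

Barnett and Seth (2021) made this task precise. They measure the *dynamical dependence* of a macroscopic variable by the transfer entropy, or Granger causality, from the microscopic process to that variable. Its minimisers at each scale form the "emergence portrait" of the system. For linear systems this leads to a minimisation over a Grassmannian, which they approached by local search with restarts. They observed that local optima multiply as the system grows. When such a search fails, we cannot tell whether there was anything to find.

This leaves two questions.

- If a system has a nearly independent macroscopic variable, can an efficient procedure be *guaranteed* to find one?
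- How much independence must such a procedure *give up*?

### 1.1 Exact and approximate independence

A perfectly independent linear variable corresponds to a common invariant subspace of the transposed autoregressive coefficients. Whether one exists can be settled efficiently by algebra (Friedl and Rónyai, 1985; Eberly, 1991). But perfect independence is generally destroyed by perturbing the coefficients, so for fitted models the relevant question is the approximate one.

That question resembles the search for a sparse cut in a directed graph, with subspaces in place of vertex sets. In a graph with a cut of sparsity $\varepsilon$, one can efficiently find a cut of sparsity about $\sqrt\varepsilon$ (Lau et al., 2023). We show that dynamical independence behaves differently. For well-conditioned systems, at scales proportional to the system size, there is a guarantee that does not depend on that size. However, it is logarithmic in $\varepsilon$, and unless P = NP no power of $\varepsilon$ can be guaranteed.

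Section 2 sets up the problem and states the results. Section 3 gives the procedure and its analysis, and Section 4 proves the barrier. Section 5 discusses related work and limitations. Supporting proofs are in the appendices.

## 2 Approach

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms. Projections are orthogonal, and $P^\perp=I-P$. An *upper subspace* of a symmetric matrix is the span of its eigenvectors with eigenvalue above some threshold. The letters $c,C$ denote positive absolute constants, which may change from line to line.

### 2.1 Linear systems and dynamical dependence

Let $X_t\in\mathbb R^n$, $n\ge2$, follow a stable, minimum-phase VAR or state-space model, with autoregressive form
$$X_t=\sum_{k\ge1}A_kX_{t-k}+\epsilon_t .$$
Dynamical dependence is transformation-invariant, so we take the innovations covariance to be $I$. Put $A(z)=I-\sum_kA_kz^k$ and $H=A^{-1}$. The spectral density is $S=HH^*$, evaluated at $z=e^{-i\omega}$. We assume a known $\kappa$ with
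$$\kappa^{-1}I\preceq S(\omega)\preceq\kappa I\quad\text{for all }\omega. \tag{2.1}$$

A coarse-graining at scale $m$, where $0<m<n$, is an $m$-dimensional subspace $V\subset\mathbb R^n$. Its macroscopic variable is $Y_t=LX_t$, where the rows of $L$ are an orthonormal basis of $V$. Let $\Sigma^R$ be the error covariance of the best linear prediction of $Y_t$ from its own past. The dynamical dependence is the Granger causality
$$F(V)=\log\det\Sigma^R .$$
For Gaussian processes this is twice the transfer entropy from $X$ to $Y$ (Barnett et al., 2009). To compare scales we use the *dependence per dimension*
$$\rho(V)=F(V)/s(V),\qquad s(V)=\min(m,n-m).$$

### 2.2 Dynamical dependence as a cut

Put $B_k=A_k^T/\sqrt\kappa$, and define
$$\Phi(G)=\sum_kB_kGB_k^T,\qquad\Phi^*(G)=\sum_kB_k^TGB_k .$$
On the unit circle $\|A(z)\|^2\le\kappa$, so Parseval's identity gives
$$\Phi(I)\preceq I,\qquad\Phi^*(I)\preceq I. \tag{2.2}$$
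If $P$ projects onto $V$, set
$$\operatorname{cut}(V)=\sum_k\|P^\perp B_kP\|_F^2=\operatorname{tr}\big(P^\perp\Phi(P)\big).$$
By (2.2) we have $\operatorname{cut}(V)\le s(V)$, which explains the normalisation of $\rho$. In Appendix A we prove
$$\kappa^{-1}\operatorname{cut}(V)\le F(V)\le\kappa^2\operatorname{cut}(V). \tag{2.3}$$

### 2.3 Main results

For the positive results we count real arithmetic operations, with symmetric eigendecomposition and elementary scalar functions as primitives. The procedures access the model only through $\Phi$ and $\Phi^*$. For a state-space model, each evaluation of these maps amounts to solving a discrete Lyapunov equation.

> **Theorem 1 (discovery).** There is a deterministic procedure which, given a model satisfying (2.1) and $0<\varepsilon<1/(100\kappa)$, runs in time polynomial in the model size and $1/\varepsilon$. It returns a coarse-graining $U$ with $s(U)\ge(\kappa\varepsilon)^{1/4}n$. If some coarse-graining $V$ has $\rho(V)\le\varepsilon$ and $s(V)=\alpha n$, then
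> $$\rho(U)\le44\,\kappa^2\sqrt{\frac{\log(1/\alpha)}{\log(1/(\kappa\varepsilon))}}. \tag{2.4}$$

Failure is therefore informative. If the output violates (2.4), then every coarse-graining with $s(V)\ge\alpha n$ has $\rho(V)>\varepsilon$. This is a certified lower bound on the emergence portrait.

> **Theorem 2 (barrier).** There is an absolute $c>0$ such that the following problem is NP-hard for every sufficiently small fixed $\varepsilon>0$. The input is a rational VAR(2) model with innovations covariance $I$ and $\|A_1\|+\|A_2\|\le\frac12$, together with an integer $m\in[n/7,n/2]$. The task is to distinguish between:
>
> (a) some coarse-graining at scale $m$ has $\rho\le\varepsilon$;
>
> (b) every coarse-graining, at every scale, has $\rho\ge c/\log(1/\varepsilon)$.
>
> The problem is also NP-hard for $\varepsilon=2^{-n^{1/3}}$.

These models satisfy (2.1) with $\kappa=4$, so both theorems apply to them. For this class, with $\varepsilon$ fixed and assuming P ≠ NP, the best efficient guarantee lies between $c/\log(1/\varepsilon)$ and $C/\sqrt{\log(1/\varepsilon)}$.

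The last assertion of Theorem 2 shows that the minimum dynamical dependence at a given scale is NP-hard to approximate within a factor $2^{n^{1/4}}$. Two lags are the fewest for which (b) can occur when $n\ge3$. Indeed, by the real Schur decomposition, a VAR(1) model then has a perfectly independent variable.

> **Proposition 3 (reversible systems).** Suppose that (2.1) holds and that every autocovariance $\mathbb E[X_tX_{t-k}^T]$ is symmetric. Then a spectral procedure returns, in polynomial time, a coarse-graining $U$ with $\rho(U)\le C_\kappa\sqrt{\min_V\rho(V)}$. Here $C_\kappa$ depends only on $\kappa$.

Proposition 3 is proved in Appendix D.

## 3 Discovering dynamically independent variables

Independence constrains only one of the two off-diagonal blocks of each $B_k$, since the macroscopic variable is free to drive the rest of the system. If both blocks were small, $P$ would nearly commute with the $B_k$, and commutation is a linear condition. We therefore look for coordinates in which the two blocks have nearly equal size. The difficulty is that a change of coordinates also magnifies errors. The way round it is that a badly distorting change of coordinates itself exposes a nearly independent variable.

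Let $V$ and $\alpha$ be as in Theorem 1, and put
$$\eta=(\kappa\varepsilon)^{1/4},\qquad\ell=\log(1/\eta),\qquad a=\log(1/\alpha)\ge\log2,\qquad\varphi=22\sqrt{a/\ell}.$$
By (2.3), $\operatorname{cut}(V)\le\eta^4\alpha n$. Again by (2.3), it suffices to find $U$ with
$$s(U)\ge\eta n,\qquad\operatorname{cut}(U)\le\varphi\,s(U). \tag{3.1}$$
If $\varphi\ge1$, any subspace of dimension $\lfloor n/2\rfloor$ will do, because $\eta<1/3$. We therefore assume $\varphi<1$. Then $\eta\le\alpha^{484}$ and $\eta\le\ell^{-1/2}\le\varphi/4$.

### 3.1 Balancing

For $G\succ0$ put $\tilde B_k=G^{-1/2}B_kG^{1/2}$, and define
$$f(G)=\sum_k\|\tilde B_k\|_F^2,\qquad\Delta=\sum_k\big(\tilde B_k^T\tilde B_k-\tilde B_k\tilde B_k^T\big),\qquad\mathcal D(M)=\sum_k\|[\tilde B_k,M]\|_F^2 .$$
Appendix B shows that $O(\eta^{-2}\ell)$ steps of a fixed-point iteration produce $G$ with
$$\frac\eta2I\preceq G\preceq\frac2\eta I,\qquad E:=\Delta+\eta(G-G^{-1}),\qquad\|E\|\le\eta. \tag{3.2}$$
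We fix this $G$.

Let $e_i$ be orthonormal eigenvectors of $G$ with eigenvalues $e^{z_i}$, and put $w_{ij}=\sum_k\langle e_i,B_ke_j\rangle^2$. By (2.2), all row and column sums of $(w_{ij})$ are at most $1$. The function
$$x\mapsto f(G^x)=\sum_{i,j}w_{ij}e^{x(z_j-z_i)}$$
is convex and is at most $n$ at $x=0$. Its derivative at $x=1$ is
$$\operatorname{tr}(\Delta\log G)\le\operatorname{tr}(E\log G)\le n\eta\log(2/\eta)\le n .$$
Hence
$$f(G)\le2n. \tag{3.3}$$

### 3.2 The procedure

Set $\theta=25\eta^{\varphi/2}$ and $t=\varphi\ell/4-a-7$. Since $\alpha$ is unknown, steps 2–4 are run for each value $\alpha n\in\{1,\dots,\lfloor n/2\rfloor\}$ with $\varphi<1$.

1. Compute $G$. List its upper subspaces, and one arbitrary subspace of dimension $\lfloor n/2\rfloor$.
2. Over finite families of traceless symmetric matrices $M_j$, maximise
$$v=\sum_j\operatorname{tr}M_j^2\quad\text{subject to}\quad\sum_jM_j^2\preceq I,\quad\sum_j\mathcal D(M_j)\le\theta n. \tag{3.4}$$
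3. Form $M=\sum_j\xi_jM_j$ for each sign vector $\xi$ in a 4-wise independent family.
4. For each projection $Q$ onto an upper subspace of each such $M$, list the upper subspaces of
$$G'=G^{1/2}(Q^\perp+e^tQ)G^{1/2}. \tag{3.5}$$
5. Among the listed subspaces with $s\ge\eta n$, return one minimising $\operatorname{cut}/s$.

Problem (3.4) is a semidefinite programme in $\sum_jM_j\otimes M_j$, viewed as a positive operator on the traceless symmetric matrices. Feasible operators have trace at most $n$, and an inverse-polynomial multiple of the identity is strictly feasible. A feasible solution within $1/4$ of the optimum can therefore be found in polynomial time (Grötschel et al., 1988). It needs at most $n^2$ matrices $M_j$, so $O(n^4)$ sign vectors suffice (Alon et al., 1986).

To prove Theorem 1, we suppose that no upper subspace of $G$ satisfies (3.1), and show that step 4 lists a subspace that does.

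### 3.3 The spectrum of $G$ is concentrated

Let $V_u=\operatorname{span}\{e_i:z_i>u\}$, with projection $P_u$. Since $\operatorname{tr}\Delta=0$, (3.2) gives
$$|\operatorname{tr}(G-G^{-1})|\le n. \tag{3.6}$$
The eigenvalues of $G-G^{-1}$ increase with $z_i$. Their mean is thus at least $-1$ on $V_u$ and at most $1$ on $V_u^\perp$. Applying (3.2) to each side of $\operatorname{tr}(P_u\Delta)=-\operatorname{tr}(P_u^\perp\Delta)$ gives $\operatorname{tr}(P_u\Delta)\le2\eta\,s(V_u)$.

On the other hand,
$$\operatorname{tr}(P_u\Delta)=\sum_{z_j>u\ge z_i}w_{ij}e^{z_j-z_i}-\sum_{z_i>u\ge z_j}w_{ij}e^{z_j-z_i}.$$
The first sum is at least $\operatorname{cut}(V_u)$. Bounding the second by row sums or by column sums, we obtain
$$\operatorname{cut}(V_u)\le2\eta\,s(V_u)+\min\Big\{\sum_{z_i>u}e^{u-z_i},\ \sum_{z_j\le u}e^{z_j-u}\Big\}. \tag{3.7}$$

Let $z_*$ be a median of the $z_i$. For $u\ge z_*$ put
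$$N(u)=\#\{i:z_i>u\}=s(V_u),\qquad D(u)=\sum_{z_i>u}(1-e^{u-z_i})\le N(u).$$
The function $D$ is continuous and piecewise smooth. As long as $N(u)\ge\eta n$, our supposition gives $\operatorname{cut}(V_u)>\varphi N(u)$. Then (3.7) yields
$$-D'(u)=\sum_{z_i>u}e^{u-z_i}\ge\frac\varphi2N(u)\ge\frac\varphi2D(u).$$
Moreover $D(z_*)\le n/2$ and $(1-e^{-1})N(u+1)\le D(u)$. The second term in the minimum in (3.7) treats the lower tail in the same way. Hence for all $x\ge0$,
$$\#\{z_i>z_*+x\},\ \ \#\{z_i<z_*-x\}\ \le\ n\max\{\eta,\,2e^{-\varphi x/2}\}. \tag{3.8}$$

It follows that $\Delta$ is small. Suppose $z_*\le0$; otherwise exchange $G$ and $G^{-1}$ in this paragraph. For $0\le x\le\log(2/\eta)$ the maximum in (3.8) is its second term, so
$$\eta\operatorname{tr}G\le\eta n+2\eta n\int_0^{\log(2/\eta)}e^{(1-\varphi/2)x}\,dx\le9n\eta^{\varphi/2}.$$
Together with (3.2) and (3.6), this gives
$$\|\Delta\|_1\le\eta n+\eta\operatorname{tr}G+\eta\operatorname{tr}G^{-1}\le20n\eta^{\varphi/2}. \tag{3.9}$$

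### 3.4 A nearly commuting projection

Let $P$ project onto $V$, and let $Q_0$ project onto $G^{-1/2}V$. Then
$$Q_0^\perp\tilde B_kQ_0=Q_0^\perp G^{-1/2}(P^\perp B_kP)G^{1/2}Q_0 .$$
Consequently
$$\sum_k\|Q_0^\perp\tilde B_kQ_0\|_F^2\le(2/\eta)^2\operatorname{cut}(V)\le2\eta^2n .$$
The opposite blocks are controlled by the identity
$$\operatorname{tr}(Q_0\Delta)=\sum_k\|Q_0^\perp\tilde B_kQ_0\|_F^2-\sum_k\|Q_0\tilde B_kQ_0^\perp\|_F^2 .$$
Using (3.9), we get $\mathcal D(Q_0)\le4\eta^2n+\|\Delta\|_1\le\theta n$.

The single matrix $Q_0-(\dim V/n)I$ is therefore feasible for (3.4), with value at least $\alpha n/2$. As $\alpha n\ge1$, step 2 attains $v\ge\alpha n/4$.

Now average over the sign vectors. We have $\mathbb E\operatorname{tr}M^2=v$ and $\mathbb E\,\mathcal D(M)\le\theta n$. Since $\operatorname{tr}(M_iM_jM_iM_j)\le\operatorname{tr}(M_i^2M_j^2)$, we also have
$$\mathbb E\operatorname{tr}M^4\le3\operatorname{tr}\Big[\Big(\sum_jM_j^2\Big)^2\Big]\le3v .$$
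So some $M$ in step 3 satisfies
$$\operatorname{tr}M^2-\tfrac1{12}\operatorname{tr}M^4-\frac v{4\theta n}\mathcal D(M)\ge\frac v2 .$$
Writing $q=\operatorname{tr}M^2$, we deduce
$$q\ge\alpha n/8,\qquad\operatorname{tr}M^4\le12q,\qquad\mathcal D(M)\le4\theta nq/v. \tag{3.10}$$

Hölder's inequality gives $\|M\|_1\ge q/\sqrt{12}$. Since $M$ is traceless, its positive eigenvalues sum to at least $q/7$. Put $\tau=q/(14n)$. The eigenvalues above $\tau$ then sum to at least $q/14$, so by Cauchy–Schwarz there are at least $q/196$ of them. The same holds for the eigenvalues below $-\tau$.

Let $Q_x$ project onto the upper subspace of $M$ at threshold $x$. For $|x|<\tau$, both $Q_x$ and $Q_x^\perp$ have rank at least $q/196\ge\alpha n/1600$.

Take an eigenbasis of $M$, with eigenvalues $\mu_i$, and let $\tilde w_{ij}$ be the sum over $k$ of the squared $(i,j)$ entries of $\tilde B_k$ in that basis. Then
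$$\int_{\mathbb R}\mathcal D(Q_x)\,dx=\sum_{i,j}\tilde w_{ij}|\mu_i-\mu_j|\le\sqrt{f(G)\,\mathcal D(M)} .$$
Average over $|x|<\tau$, and use (3.3), (3.10) and $qv\ge\alpha^2n^2/32$. This gives a projection $Q$ in step 4, of rank $r$ say, with
$$\sigma:=\min(r,n-r)\ge\frac{\alpha n}{1600},\qquad\mathcal D(Q)\le\frac{112\,n\sqrt\theta}\alpha\le e^{-t}n. \tag{3.11}$$

### 3.5 Returning to the original coordinates

Simply mapping the range of $Q$ back by $G^{1/2}$ could magnify its cut too much. Instead we use $Q$ to separate the spectrum of $G'$ into two distant groups.

Put $b=28a/\varphi$. Since $\varphi\ell=484a/\varphi$, we have
$$t\ge109a/\varphi,\qquad t-2b\ge53a/\varphi .$$
By (3.3), (3.5) and (3.11),
$$f(G')\le f(G)+e^t\sum_k\|Q^\perp\tilde B_kQ\|_F^2\le3n. \tag{3.12}$$

Define $z'_i$, $w'_{ij}$ and $V'_u$ for $G'$ as we did for $G$, and let
$$\mathcal J_+=\{j:z'_j>z_*+b\},\qquad\mathcal J_-=\{i:z'_i<z_*+t-b\}.$$
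At $x=b$, each count in (3.8) is at most $n\max\{\eta,2\alpha^{14}\}\le\alpha n/3200\le\sigma/2$. The matrix $G'-G$ has rank $r$, and $e^tG-G'$ has rank $n-r$. Eigenvalue interlacing therefore gives
$$|\mathcal J_+|\le r+\sigma/2,\qquad|\mathcal J_-|\le n-r+\sigma/2. \tag{3.13}$$
For every $u$ in the interval $\mathcal I=(z_*+b,\,z_*+t-b)$, it follows that $|\dim V'_u-r|\le\sigma/2$. Hence $s(V'_u)\ge\sigma/2\ge\eta n$.

For such $u$, only pairs $(i,j)\in\mathcal J_-\times\mathcal J_+$ contribute to $\operatorname{cut}(V'_u)$. By (2.2) and (3.13), their total weight is at most $3\sigma/2$. Take $\lambda=\log(n/\sigma)\le a+\log1600$, and use $x_+\le\lambda+e^{x-\lambda}$. With (3.12) this yields
$$\int_{\mathcal I}\operatorname{cut}(V'_u)\,du\le\sum_{\mathcal J_-\times\mathcal J_+}w'_{ij}(z'_j-z'_i)_+\le\tfrac32\sigma\lambda+e^{-\lambda}f(G')\le22a\sigma .$$
The interval has length at least $53a/\varphi$. So some $u\in\mathcal I$ has
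$$\operatorname{cut}(V'_u)\le\varphi\sigma/2\le\varphi\,s(V'_u).$$
This subspace satisfies (3.1), which proves Theorem 1. ∎

## 4 Limits to discovery

Invariant subspaces are closed under sums, so exact invariance cannot force a choice between alternatives: the sum of two alternatives is always admissible. Approximate invariance can force a choice. A chain of well-conditioned maps can bring distinct lines exponentially close together. Each line may then nearly satisfy a constraint which their span violates badly. We use this to encode satisfiability.

### 4.1 A network of subspaces

A *network* has nodes $x$, each carrying a Euclidean space, and arrows $e:x\to y$, each carrying a matrix $T_e$. A *configuration* chooses a subspace at every node, with projection $P_x$. Its *cost* is
$$\sum_{e:x\to y}\|P_y^\perp T_eP_x\|_F^2 .$$
A one-dimensional node is *on* if its subspace is the whole line, and *off* otherwise. An *implication* is an identity arrow between one-dimensional nodes. It costs $1$ when its tail is on and its head is off, and $0$ otherwise.

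We use two published results.

- There is $\gamma_0>0$ for which it is NP-hard to distinguish satisfiable formulae from those in which every assignment falsifies at least a fraction $\gamma_0$ of the clauses. This holds for CNF formulae with three distinct variables per clause and five occurrences of each variable (Feige, 1998).
- For every $N$ one can construct in polynomial time a bounded-degree graph on $N$ vertices in which each vertex set $\Gamma$ has at least $c\min(|\Gamma|,N-|\Gamma|)$ boundary edges (see Dinur, 2007).

Call the clauses and variables *sites*, and let $N$ be their number. A variable has $k=2$ *labels*, its truth values. A clause has $k=7$ labels, its satisfying assignments.

Fix an integer $R\ge1$. Each site $v$ has one-dimensional nodes for its labels, two one-dimensional flags $p_v,q_v$, and chain nodes $x_0,\dots,x_R$ carrying $\mathbb R^k$. Put $J=\mathbf1\mathbf1^T/k$ and $T=J+\frac12(I-J)$. The arrows internal to a site are:

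1. from label $i$ to $x_0$, the map $1\mapsto e_i$, and back, the map $y\mapsto y_i$;
2. from $x_j$ to $x_{j+1}$, the matrix $T$, and back, $T^{-1}$;
3. an implication from each label to $p_v$, and from $p_v$ to $x_R$ the map $1\mapsto\mathbf1$;
4. from $x_R$ to $q_v$, the maps $y\mapsto y_i-y_{i'}$ for all $i<i'$, and an implication from $q_v$ to each label.

The arrows between sites are:

5. an implication from each clause label to each of the three variable labels that it prescribes;
6. implications $p_u\leftrightarrow p_v$ and $q_u\leftrightarrow q_v$ for each edge $uv$ of an expander on the sites.

Degrees, node dimensions and the norms $\|T_e\|$ are bounded by absolute constants. A site has total dimension $k(R+2)+2\le23R$.

### 4.2 Satisfiable formulae

At each site, switch on only the label $i$ given by a satisfying assignment. Switch $p_v$ on and $q_v$ off, and place the line through $T^je_i$ at $x_j$.

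Only the arrows $p_v\to x_R$ and $x_R\to q_v$ have nonzero cost. We have
$$T^Re_i=\mathbf1/k+2^{-R}(e_i-\mathbf1/k),$$
so the angle $\psi$ between this vector and $\mathbf1$ satisfies $\sin^2\psi\le(k-1)4^{-R}$. The arrow from $p_v$ costs $k\sin^2\psi$, and the arrows into $q_v$ together cost the same. Thus
$$\text{cost}\le84\cdot4^{-R}N,\qquad\text{dimension}=N(R+3). \tag{4.1}$$
This dimension is between $1/7$ and $1/2$ of the total.

### 4.3 Unsatisfiable formulae

Suppose that every assignment falsifies at least a fraction $\gamma_0$ of the clauses. We claim that every configuration satisfies
$$\min(\text{dimension},\text{codimension})\le CR\cdot\text{cost}. \tag{4.2}$$

Call a site *broken* if its internal arrows cost at least $1/4$. Consider an unbroken site with $l$ labels on, and let $P_{\rm on}$ be the coordinate projection onto those labels. The arrows of type 1 cost
$$\|P_{x_0}-P_{\rm on}\|_F^2\ge|\operatorname{rank}P_{x_0}-l| .$$
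If the dimension drops along an arrow of type 2, some unit vector of the tail subspace is mapped orthogonally to the head subspace. This costs at least $1/4$, since $T$ and $T^{-1}$ have singular values at least $1/2$. So every chain subspace has dimension $l$, and there are three cases.

- If $l=0$, both flags must be off. The site is *empty*.
- If $l=1$, then $p_v$ is on and $q_v$ is off. The site is *labelled*.
- If $l\ge2$, the subspace at $x_R$ contains a unit vector orthogonal to $\mathbf1$. This would cost at least $k$ if $q_v$ were off. So $q_v$ is on, and hence so are all the labels and $p_v$. The site is *full*.

Write $\mathfrak c$ for the total cost. At most $4\mathfrak c$ sites are broken. Let $\Gamma_p$ and $\Gamma_q$ be the sets of sites whose respective flags are on. By the arrows of type 6, each of these sets has either size or complement of size at most $C\mathfrak c$.

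If $|\Gamma_p|\le N/2$, all but $C\mathfrak c$ sites are empty, and (4.2) holds. If $|\Gamma_q|\ge N/2$, all but $C\mathfrak c$ sites are full, and (4.2) holds again.

Otherwise, all but $C\mathfrak c$ sites are labelled. Read off a truth assignment, choosing arbitrarily at unlabelled variables. Each false clause is unlabelled, or contains an unlabelled variable, or has a violated implication of type 5. There are therefore at most $C\mathfrak c$ false clauses. There are also at least $\gamma_0\cdot5N/8$ of them, so $N\le C\mathfrak c$. This proves (4.2).

### 4.4 From networks to VAR(2) models

A coarse-graining need not respect the nodes of the network. The following lemma, proved in Appendix C, forces it to do so approximately. Let $\mathcal H$ be the direct sum of the node spaces.

> **Lemma 4.** From the network one can construct in polynomial time rational matrices $C_1,C_2$ on $\mathbb R^h\otimes\mathcal H\otimes\mathbb R^d$, where $d=\Theta(NR)$ and $h,\|C_1\|,\|C_2\|\le C$, with the following properties. Put $\chi(P)=\sum_{k=1}^2\|P^\perp C_kP\|_F^2$.
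>
> (i) For each configuration, the projection $\hat P=I_h\otimes\big(\bigoplus_xP_x\big)\otimes I_d$ has $\chi(\hat P)=d\cdot\text{cost}$.
>
> (ii) For every projection $P$, some such $\hat P$ satisfies $\|P-\hat P\|_F^2+\chi(\hat P)\le C\chi(P)$.

Choose an absolute rational constant $0<\gamma\le1/10$ such that $A_k=\gamma C_k^T$ satisfy $\|A_1\|+\|A_2\|\le1/2$. On the unit circle the singular values of $A(z)$ lie in $[1/2,3/2]$, so (2.1) holds with $\kappa=4$. Then (2.3) reads
$$\gamma^2\chi(P)/16\le F(V)\le4\gamma^2\chi(P).$$
Set $m=hdN(R+3)$, which lies in $[n/7,n/2]$.

If the formula is satisfiable, (4.1) and Lemma 4(i) give a coarse-graining at scale $m$ with $\rho\le4^{-R}$.

In the other case, take any $V$, with projection $P$, and let $\hat P$ be given by Lemma 4(ii). The ranks of $P$ and $\hat P$ differ by at most $\|P-\hat P\|_F^2$. So by (4.2),
$$s(V)\le hd\cdot CR\,\frac{\chi(\hat P)}d+\|P-\hat P\|_F^2\le CR\,\chi(P).$$
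Hence $\rho(V)\ge c/R$.

Taking $R=\lceil\log_4(1/\varepsilon)\rceil$ proves Theorem 2 for fixed $\varepsilon$. Finally, $n=\Theta(N^2R^2)$. Taking $R$ to be a sufficiently large constant multiple of $N^2$ gives $n^{1/3}\le R\le Cn^{1/3}$, which proves the last assertion. ∎

## 5 Discussion

For well-conditioned linear systems, discovery of near-independent variables can be given a guarantee, and failure of the search can be turned into a certificate. The guarantee is logarithmically weak. Theorem 2 shows that this weakness belongs to the problem: unless P = NP, no polynomial-time method removes it, whatever parametrisation or proxy cost function it uses.

### 5.1 Related approaches

Dynamical independence is closely related to the informational closure of Bertschinger et al. (2006). Barnett and Seth (2021) introduced a quadratic proxy for $F$, built from moving-average coefficients, and found numerically that it accelerates the search. Our cut is its autoregressive counterpart, and (2.3) makes the comparison with $F$ quantitative.

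When $\Phi(I)=\Phi^*(I)=I$, the minimum of $\operatorname{cut}/s$ is the real version of the quantum edge expansion of Hastings (2007), who proved a Cheeger inequality for it; see also Temme et al. (2010) and Li et al. (2022). In that setting the two off-diagonal blocks automatically have equal size. Maehara and Murota (2011) use nearly commuting matrices for the related two-sided problem of block-diagonalisation. Theorems 1 and 2 concern the one-sided problem. We know of no earlier dimension-free guarantee, or logarithmic barrier, for it.

For directed graphs, Lau et al. (2023) obtain a guarantee of order $\sqrt{\varepsilon\log(1/\varepsilon)}$ by reweighting edges to make the graph Eulerian. We borrow that broad strategy. Reweighting individual matrix entries would destroy invariant subspaces, so we use a similarity instead, and Theorem 2 shows that their bound cannot carry over. Inapproximability also differs sharply. Sparsest cut is NP-hard to approximate within any constant (OpenAI, 2026), but even its directed version has an $O(\sqrt{\log n})$ approximation (Agarwal et al., 2005).

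Balancing by similarity goes back to Osborne (1960) and Kempf and Ness (1979), and Bürgisser et al. (2019) develop its algorithmic theory. Kwok et al. (2021) and Franks and Moitra (2020) use expansion to control operator scalings near balance. Section 3.3 is in the same spirit, but assumes no initial balance. The fourth-moment estimate in Section 3.4 is a standard noncommutative Khintchine argument, used for rounding by Naor et al. (2014).

The networks of Section 4 are quiver representations, whose subrepresentations of prescribed dimension are known to be very expressive (Reineke, 2013). Here the dimensions are not prescribed, and the contracting chains enforce them. Appendix C uses the group-theoretic route to quantum expanders (Harrow, 2008). A similar logarithmic loss is known for almost-satisfiable Horn formulae (Zwick, 1998), where Guruswami and Zhou (2012) derive its necessity from the Unique Games Conjecture.

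### 5.2 Relationship with reversibility

In the hard instances, the macroscopic variable drives the rest of the system while receiving almost nothing from it. Appendix D shows that a well-conditioned time-reversible system cannot have this asymmetry. There, weak influence in one direction forces weak influence in the other, and Hastings' argument applies. For well-conditioned systems, then, the logarithmic barrier requires irreversibility.

### 5.3 Caveats

We have not determined the optimal exponent of $\log(1/\varepsilon)$ between $1/2$ and $1$. Theorem 1 is informative only when $\kappa\varepsilon$ is below a sufficiently large fixed power of $\alpha$, and we do not know whether this dependence on scale is necessary. The variable returned need not be at the same scale as the one assumed to exist. The constants are far too large for (2.4) to be numerically useful as it stands. Finally, Theorem 2 is a worst-case statement, and models fitted to real data may be easier.

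## Appendix A: Proof of the comparison (2.3)

Let $\delta_t$ be the difference between $\sum_kLA_kX_{t-k}$ and its best linear prediction from the past of $Y$. Since $L\epsilon_t$ is uncorrelated with the past, $\Sigma^R=I+\operatorname{Cov}\delta_t$. Moreover
$$\operatorname{tr}\operatorname{Cov}\delta_t=\min_{(W_k)}\ \mathbb E\Big|\sum_k(LA_k-W_kL)X_{t-k}\Big|^2 .$$
By (2.1) and Parseval's identity, the expectation is within a factor $\kappa$ of $\sum_k\|LA_k-W_kL\|_F^2$. The minimum of this sum is $\sum_k\|PA_kP^\perp\|_F^2=\kappa\operatorname{cut}(V)$. Hence
$$\operatorname{cut}(V)\le\operatorname{tr}\operatorname{Cov}\delta_t\le\kappa^2\operatorname{cut}(V).$$
Also $\Sigma^R\preceq\operatorname{Cov}Y_t\preceq\kappa I$. So each eigenvalue $x$ of $\operatorname{Cov}\delta_t$ satisfies $x/\kappa\le\log(1+x)\le x$. Summing over the eigenvalues gives (2.3). ∎

## Appendix B: The balancing iteration

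For positive definite $W$ and $Z$, the geometric mean $W\#Z^{-1}$ is the unique positive definite solution $G$ of $GZG=W$. The operation $\#$ is monotone in both arguments, and $(xW)\#(yZ)=\sqrt{xy}\,(W\#Z)$ (Bhatia, 2007, Ch. 4). Starting from $I$, iterate
$$\mathcal T(G)=\big(\Phi(G)+\eta I\big)\,\#\,\big(\Phi^*(G^{-1})+\eta I\big)^{-1}.$$
Put $\Lambda=2/\eta$. By (2.2) and $\sqrt{(\Lambda+\eta)/\eta}\le\Lambda$, the map $\mathcal T$ preserves the interval $\Lambda^{-1}I\preceq G\preceq\Lambda I$.

Suppose $G_1\preceq(1+\zeta)G_2$, with both matrices in this interval and $\zeta\ge0$. Let $\mu=\Lambda/(\Lambda+\eta)=(1+\eta^2/2)^{-1}$. Since $\Phi(G_2)\preceq\Lambda I$,
$$\Phi(G_1)+\eta I\preceq(1+\mu\zeta)\big(\Phi(G_2)+\eta I\big).$$
In the same way,
$$\Phi^*(G_2^{-1})+\eta I\preceq(1+\mu\zeta)\big(\Phi^*(G_1^{-1})+\eta I\big).$$
Thus $\mathcal T(G_1)\preceq(1+\mu\zeta)\mathcal T(G_2)$.

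The $j$th iterate $G$ and its successor $G_+$ therefore bound each other within a factor $1+\mu^j\Lambda$. In particular $\|G-G_+\|\le\mu^j\Lambda^2$. With $Z=\Phi^*(G^{-1})+\eta I$, we have
$$G^{1/2}EG^{1/2}=GZG-\Phi(G)-\eta I=GZG-G_+ZG_+ .$$
As $\|Z\|\le2\Lambda$, this gives $\|E\|\le4\Lambda^5\mu^j$. That is at most $\eta$ after $O(\eta^{-2}\ell)$ steps. ∎

## Appendix C: Proof of Lemma 4

We use two elementary facts.

First, $\sqrt\chi$ is Lipschitz in the Frobenius norm, with an absolute constant. So replacing $P$ by a projection $P'$ with $\|P-P'\|_F^2\le C\chi(P)$ gives $\chi(P')\le C\chi(P)$. It suffices to reach $\hat P$ by a bounded number of such replacements.

Second, a unital matrix algebra $\mathcal A$ closed under transposition contains a projection within Frobenius distance $2\operatorname{dist}(P,\mathcal A)$ of $P$. To see this, let $W$ be the element of $\mathcal A$ nearest to $P$. It is symmetric. Its spectral projection above $1/2$ lies in $\mathcal A$ and is a nearest projection to $W$, so it is no farther from $W$ than $P$ is.

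**Matrices with a rigid commutant.** Let $\nu$ be the number of nodes. By Bertrand's postulate there is a prime $q$ with $2\nu\le d:=q^2+q+1\le C\nu$. The group $\mathrm{SL}_3(\mathbb Z)$ acts 2-transitively on the $d$ points of the projective plane over $\mathbb F_q$. Let $U_1,\dots,U_{12}$ be the permutation matrices of its elementary generators $I\pm E_{ij}$.

This group has property (T) (Bekka et al., 2008). Hence, in any orthogonal representation, the distance from a vector to the invariant vectors is at most $C$ times its largest displacement by a generator. We apply this to conjugation on $d\times d$ matrices. The invariant vectors are spanned by $I$ and $J_d=\mathbf1\mathbf1^T/d$.

Let $U_{13}$ be a diagonal projection of rank $\lfloor d/2\rfloor$. Then $\|[U_{13},J_d]\|_F\ge2/3$, which controls the coefficient of $J_d$. Therefore, for every $d\times d$ matrix $W$,
$$\operatorname{dist}(W,\mathbb RI)^2\le C\sum_{i=1}^{13}\|[U_i,W]\|_F^2. \tag{C.1}$$

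**Separating the nodes.** Take a Sylvester–Hadamard matrix of order between $d/2$ and $d$, and assign a different row to each node $x$. Let $\Theta_x$ be the $d\times d$ diagonal matrix carrying that row, padded with zeros. Then $\|\Theta_x-\Theta_y\|_F^2\ge d$ for $x\ne y$.

On $\mathcal H\otimes\mathbb R^d$, put $\Theta=\bigoplus_x(I\otimes\Theta_x)$. Let $\mathcal A$ be the algebra of matrices $\big(\bigoplus_xW_x\big)\otimes I_d$. For a matrix $W$ on $\mathcal H$ with node blocks $W_{xy}$,
$$\|[\Theta,W\otimes I]\|_F^2\ge d\sum_{x\ne y}\|W_{xy}\|_F^2=\operatorname{dist}(W\otimes I,\mathcal A)^2. \tag{C.2}$$

Colour the arrows with boundedly many colours, so that arrows of one colour have distinct heads and distinct tails. The arrows of each colour form a matrix on $\mathcal H$ of bounded norm. Let $K_1,\dots,K_h$ consist of these matrices tensored with $I_d$, the matrices $I\otimes U_i$, and $\Theta$.

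The last fourteen of these form a set closed under transposition. For any projection $\Pi$,
$$\|[K,\Pi]\|_F^2=\|\Pi^\perp K\Pi\|_F^2+\|\Pi^\perp K^T\Pi\|_F^2 .$$
Apply (C.1) to each $d\times d$ block of $\Pi$ to approximate $\Pi$ by some $W\otimes I$, and then apply (C.2). This yields
$$\operatorname{dist}(\Pi,\mathcal A)^2\le C\sum_{i=1}^h\|\Pi^\perp K_i\Pi\|_F^2. \tag{C.3}$$

**Two matrices.** Let $C_1=\operatorname{diag}(1,\dots,h)\otimes I$. Let $C_2$ be block tridiagonal, with diagonal blocks $K_1,\dots,K_h$ and identity blocks immediately above and below the diagonal. For a block-diagonal projection,
$$\chi\Big(\bigoplus_i\Pi_i\Big)=\sum_{i=1}^h\|\Pi_i^\perp K_i\Pi_i\|_F^2+\sum_{i=1}^{h-1}\|\Pi_i-\Pi_{i+1}\|_F^2. \tag{C.4}$$
Projections in $\mathcal A$ commute with $\Theta$ and the $I\otimes U_i$, so (C.4) gives (i).

For (ii) we make three replacements.

1. We have $\|[C_1,P]\|_F^2\le2\chi(P)$, and this bounds the squared distance from $P$ to the block-diagonal matrices. Replace $P$ by a projection $\bigoplus_i\Pi_i$.
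2. By the second sum in (C.4), and since $h$ is bounded, replace this by $I_h\otimes\Pi_1$.
3. By (C.3) and the first sum in (C.4), replace $\Pi_1$ by a projection in $\mathcal A$.

The result is the required $\hat P$. ∎

## Appendix D: Proof of Proposition 3

Partition $A(z)$, $H(z)$ and $S$ into blocks, with index 1 for $V$ and index 2 for $V^\perp$. Let $\|\cdot\|_2$ be the root-mean-square Frobenius norm on the unit circle, so that $\|A_{12}\|_2^2=\kappa\operatorname{cut}(V)$. Call a function *small* if its norm is at most $C_\kappa\|A_{12}\|_2$. We show that $A_{21}$ is small.

First, $H_{12}$ is small. From $HA=I$ we have $H_{12}A_{22}=-H_{11}A_{12}$. From (2.1) we have $A_{12}^*A_{12}+A_{22}^*A_{22}\succeq\kappa^{-1}I$. Write $A_{22}=W|A_{22}|$ with $W$ unitary. Then, at each frequency,
$$\kappa^{-1}\|H_{12}\|_F^2\le\|H_{12}WA_{12}^*\|_F^2+\|H_{12}A_{22}\|_F^2\le2\kappa\|A_{12}\|_F^2 .$$

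Next put $\beta=S_{21}S_{11}^{-1}$, so that $\|\beta\|\le\kappa^2$ pointwise. The $(2,1)$ block of $AS=H^*$ gives
$$A_{21}+A_{22}\beta=H_{12}^*S_{11}^{-1}. \tag{D.1}$$
Multiply on the left by $H_{22}$, and use $H_{22}A_{22}=I-H_{21}A_{12}$. This shows that $\beta+H_{22}A_{21}$ is small.

The product $H_{22}A_{21}$ contains only positive powers of $z$. Hence the part of $\beta$ with nonpositive powers is small. Reversibility makes $S$, and so $\beta$, even in $\omega$. Thus all of $\beta$ is small, and by (D.1) so is $A_{21}$. We have shown that
$$\sum_k\|[B_k,P]\|_F^2\le C_\kappa\operatorname{cut}(V).$$

Let $\lambda$ be the minimum of $\sum_k\|[B_k,M]\|_F^2$ over traceless symmetric $M$ with $\|M\|_F=1$. This is a symmetric eigenvalue problem. Testing with $P-(m/n)I$, whose squared norm is at least $s(V)/2$, gives $\lambda\le C_\kappa\rho(V)$ for every $V$.

We finish as in Hastings (2007). In an eigenbasis $e_i$ of a minimiser $M$, form the graph with edge weights
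$$\sum_k\big(\langle e_i,B_ke_j\rangle^2+\langle e_j,B_ke_i\rangle^2\big).$$
Its weighted degrees are at most $2$. The eigenvalues of $M$ form a mean-zero vector with Rayleigh quotient $\lambda$ for the graph Laplacian. The threshold form of the discrete Cheeger inequality (see Hoory et al., 2006) then gives an upper subspace $U$ of $M$ with $\operatorname{cut}(U)\le2\sqrt\lambda\,s(U)$. The proposition follows from (2.3). ∎
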